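# Extrapolation of an analytic survival function from interval censored data: exact rates and the price of unknown singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a survival function $S$, under interval censoring case 2, at a time $x$ where nobody is inspected. The inspection times fall in a finite union $E$ of compact intervals, on which their density is bounded from below. The function $S$ has a bounded analytic continuation to an open set $\Omega\subset\mathbb C$, and $\omega$ is the harmonic measure of $E$ in $\Omega$ seen from $x$. We build a quotient estimator, computed by linear least squares without using $\Omega$, whose quadratic risk is at most $n^{-(2\omega-1)+o(1)}$ for every $\Omega$. For separated inspection times with bounded density, no guarantee depending on $\omega$ alone can have an exponent larger than $(2\omega-1)_+$, whereas the minimax risk for a known regular (bounded semialgebraic) $\Omega$ has exact order $n^{-\omega}$. Both facts follow from a formula, exact up to constants, for the risks attainable simultaneously on finitely many regular sets. We also show that the Laguerre projection estimator can diverge between the inspection windows, even for a log-normal event time.

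*MSC 2020 subject classification:* 62N01, 62G05, 62C20, 30B40.*Keywords and phrases:* interval censoring, extrapolation, adaptive estimation, harmonic measure, rational least squares.

## 1. Introduction

Consider a nonnegative event time $X_1$ and its survival function $S(t)=\mathbb P(X_1>t)$. Under interval censoring case 2, subject $i$ is inspected at two times $L_i\le U_i$, independent of $X_i$. The data are $n$ i.i.d. triples $(L_i,U_i,\delta_i)$, where
$$\delta_i=\mathbb 1_{X_i>U_i}-\mathbb 1_{X_i\le L_i}.\tag{1}$$
Their law involves $S$ only through its values on the support $E$ of the inspection times. This set stops at the end of the follow-up, and it has holes when visits are organised in campaigns. We ask how well $S(x)$ can be estimated for $x\notin E$, and whether this can be done automatically.

Estimation inside $E$ is well documented: see Groeneboom and Wellner (1992), Birgé (1999) and Groeneboom and Ketelaars (2011). Bouaziz, Brunel and Comte (2019) introduced a penalized least squares estimator in the Laguerre basis. In their simulations it bridges a hole of $E$ on which the maximum likelihood estimator fails, and they suggested that it extrapolates by itself when $S$ is globally regular. Their risk bounds are weighted by the inspection densities, so they leave this question open. No finite order of smoothness can settle it, since $S$ may be modified smoothly inside a hole. We therefore assume analyticity, which the usual parametric families satisfy.

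Extrapolation has a classical theory when the domain of analyticity is given. The two-constants theorem converts an error $\varepsilon$ on $E$ into an error $\varepsilon^\omega$ at $x$, where $\omega$ is a harmonic measure (see Trefethen, 2020). Demanet and Townsend (2019) showed that polynomial least squares is nearly optimal for a Bernstein ellipse. Ibragimov (2000) and Batenkov et al. (2019) treated entire functions. Grabovsky and Hovsepyan (2021) and Brown and Grabovsky (2024) studied the power laws for Hardy spaces and for completely monotone functions. The preprint arXiv:2612.45279 gives minimax rates under prescribed bounds on polynomial approximation.

When the singularities are unknown, the usual tool is rational approximation. Its convergence theory concerns exact data and special singular sets (Stahl, 1997), and its behaviour under noise is mostly known from experiments (Trefethen, 2023). We are not aware of an earlier risk bound that holds for all domains with a single estimator.

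The present work gives such a bound and shows that its exponent is optimal. Throughout, $E$ is a finite union of compact intervals on which the inspection density is bounded from below. Lower bounds also assume a bounded density and separated inspections.

- One explicit estimator has risk at most $n^{-(2\omega-1)+o(1)}$, whatever the open set $\Omega$ on which $S$ is analytic and bounded (Theorem 1).
- For finitely many regular sets, we determine up to constants all the risks that one estimator can reach simultaneously (Theorem 2). They are governed by the harmonic measures of the pairwise intersections. For one set the rate is $n^{-\omega}$, with no logarithmic factor.
- No function of $\omega$ larger than $(2\omega-1)_+$ is attainable for all sets (Corollary 2). Not knowing the singularities thus squares the factor by which the risk exceeds $1/n$, from $n^{1-\omega}$ to $n^{2(1-\omega)}$. At $\omega=1/2$, polynomial rates are lost.
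- The Laguerre estimator extrapolates only under a much stronger analyticity condition (Proposition 1).

Several ingredients are borrowed. The linearized rational residual goes back to Levy (1959); see also Gonnet et al. (2011). The cross-multiplication in the proof of Theorem 1 is that of the Welch and Berlekamp (1986) decoder, and our factor 2 parallels the cost of an error relative to an erasure in coding theory. Theorem 2 follows the modulus of continuity approach of Donoho (1994) and Cai and Low (2005), with a selection rule in the style of Goldenshluger and Lepski (2011) and the inequality of Brown and Low (1996). Its hypotheses are built by a Faber-type projection and Aronszajn's separation of singularities. Proposition 1 rests on the theory of Walsh (1969).

Section 2 defines the estimators and bounds their risks. Section 3 contains the selection among domains and the lower bounds. Two examples are given in Section 4, and the proofs in Section 5.

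## 2. Definition and study of the estimators

### 2.1. Assumptions and notation

Let $\mu$ be the average of the laws of $L_1$ and $U_1$. We always assume (A1), and we use (A2) only for lower bounds.

**(A1)** The measure $\mu$ is carried by a finite union $E$ of compact intervals of positive length, and has a density at least $f_0>0$ on $E$.

**(A2)** This density is bounded, and $U_1-L_1\ge\eta_0$ almost surely, for some $\eta_0>0$.

We fix $x>0$ outside $E$, and an interval $I=[0,b]$ containing $E$ and $x$. Let $g$ be the Green function of $\mathbb C\setminus E$ with pole at infinity, extended by $0$ on $E$. Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$.

Pool the inspection times as $T_1,\dots,T_{2n}$, with empirical measure $\mu_n$. Set $Y_l=1$ if the subject seen at $T_l$ has not yet had the event, and $Y_l=0$ otherwise. Given the inspection times, $Y_l$ has mean $S(T_l)$. We identify a function with the vector of its values at the $T_l$, multiply vectors coordinatewise, and write
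$$\langle u,v\rangle_n=\frac1{2n}\sum_{l=1}^{2n}u_lv_l,\qquad \|u\|_n^2=\langle u,u\rangle_n.$$
The orthogonal projection on $\mathcal P_k$ for this scalar product is denoted by $\Pi_k$.

### 2.2. Regularity classes

Let $\Omega\subset\mathbb C$ be open with $x\in\Omega$, and let $M\ge1$. The class $\mathcal S(\Omega,M)$ consists of the survival functions that coincide on $I\cap\Omega$ with a function $F$ holomorphic on $\Omega$ and bounded there by $M$. The set $\Omega$ need not be connected, nor contain all of $E$.

Let $(Z_s)$ be a planar Brownian motion started at $x$, and $\tau$ its hitting time of $E$. The harmonic measure of $E$ in $\Omega$ is
$$\omega(\Omega)=\mathbb P\big(Z_{[0,\tau]}\subset\Omega\big).$$
We also set
$$\omega_n(\Omega)=\mathbb P\big(Z_{[0,\tau]}\subset\Omega,\ \operatorname{dist}(Z_\tau,\Omega^c)\ge1/\log n\big).$$
As $\Omega$ is open, $\omega_n(\Omega)$ increases to $\omega(\Omega)$. The two are equal as soon as $\operatorname{dist}(E,\Omega^c)\ge1/\log n$.

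### 2.3. The Laguerre estimator in a hole

The first $m$ Laguerre functions span $\Sigma_m=e^{-t}\mathcal P_{m-1}$. Let $\widehat S_m$ minimize $\|Y-h\|_n$ over $\Sigma_m$, and put
$$\widehat\beta_m=\sup_{h\in\Sigma_m\setminus\{0\}}\frac{\int_0^\infty h^2}{2\|h\|_n^2}.$$
This is the norm of the inverse Gram matrix of Bouaziz et al. (2019). For constants $\kappa,\mathfrak c>0$, their estimator is $\widehat S_{\hat m}$, where $\hat m$ minimizes
$$\|Y-\widehat S_m\|_n^2+\kappa m/n\quad\text{subject to}\quad m(\widehat\beta_m^2\vee1)\le\mathfrak c\,n/\log n.\tag{2}$$
We consider it before their a posteriori corrections. Let $\rho(S)$ be the supremum of the $\rho>0$ such that $S$ coincides almost everywhere on $E$ with a function holomorphic on $\{g<\rho\}$, with $\rho(S)=0$ if there is none.

**Proposition 1.** *Assume (A1).*

(i) *If $S\in\mathcal S(\{g<\rho\},M)$ for some $\rho>g(x)$, then $\widehat S_{\hat m}(x)\to S(x)$ in probability.*

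(ii) *Each component of $(0,\infty)\setminus E$ contains at most one point $x$ such that $g(x)>\rho(S)$ and the sequence $\widehat S_{\hat m}(x)$ is bounded in probability.*

Thus one singularity anywhere on $E$, however far from $x$, destroys the extrapolation.

### 2.4. A quotient estimator

We fit a ratio $p/q$ instead, so that the denominator can absorb the singularities. Let $N=\lceil\log^3n\rceil$ and
$$\Gamma_n(p,q)=\|\Pi_{3N}(qY)-p\|_n^2+\frac1n\|q\|_n^2.\tag{3}$$
Let $(\hat p,\hat q)$ minimize $\Gamma_n$ over $\mathcal P_N\times\mathcal P_N$ under the constraint $q(x)=1$. The estimator $\widetilde S(x)$ is $\hat p(x)$, truncated to $[0,1]$.

There is a closed form when $n>3N$. Let $\hat\pi_0,\dots,\hat\pi_{3N}$ be the orthonormal polynomials for $\langle\cdot,\cdot\rangle_n$, and put
$$A_0=(\langle Y\hat\pi_k,\hat\pi_j\rangle_n)_{j\le N,\,k\le N},\qquad A_1=(\langle Y\hat\pi_k,\hat\pi_j\rangle_n)_{N<j\le3N,\,k\le N},\qquad \vec v=(\hat\pi_k(x))_{k\le N}.$$
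Then
$$\hat p(x)=\frac{{}^t\vec v\,A_0R\,\vec v}{{}^t\vec v\,R\,\vec v},\qquad R=\big({}^t\!A_1A_1+n^{-1}\mathrm{Id}\big)^{-1}.$$
The same inverse serves for every $x$, and the procedure uses neither $\Omega$, $M$ nor $E$.

**Theorem 1.** *Assume (A1). There are constants $C$ and $n_0$, depending only on $E$, $f_0$, $I$ and $x$, such that for all $n\ge n_0$, all open sets $\Omega\ni x$ and all $M\ge1$,*
$$\sup_{S\in\mathcal S(\Omega,M)}\mathbb E\big(\widetilde S(x)-S(x)\big)^2\le CM^4(\log n)^{42}\,n^{-(2\omega_n(\Omega)-1)}.$$

### 2.5. Discussion about rates

For each fixed class the bound is $n^{-(2\omega(\Omega)-1)+o(1)}$. It requires no separation between $L_1$ and $U_1$, so it also covers current status data. The statement is asymptotic in spirit: we have not optimized the power of the logarithm, and we make no claim about small samples.

Suppose that $S$ is the restriction of a function $F$ meromorphic on $\mathbb C$. A Brownian path misses the poles almost surely, so $\omega(\{|F|<M\})\to1$ as $M\to\infty$. The risk is then at most $n^{-1+o(1)}$, in the holes as well as beyond the follow-up. This applies to Erlang, phase-type and Gompertz laws, and to Weibull and log-logistic laws with integer shape.

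## 3. Domain selection and lower bounds

Call an open set *regular* if it is bounded, semialgebraic and symmetric about the real axis, and if it contains $x$ and all but finitely many points of $I$. Semialgebraic means defined by finitely many polynomial inequalities in $\operatorname{Re}z$ and $\operatorname{Im}z$, combined by unions and intersections. Regular sets are stable under finite intersection. Being bounded, they satisfy $\omega<1$. Sectors and half-planes with vertex or boundary at the origin reduce to this case by the change of time $t\mapsto t/(1+t)$, which preserves (A1), (A2) and $\omega$.

**Theorem 2.** *Assume (A1). Let $\Omega_1,\dots,\Omega_k$ be regular and $M>1$. For $\rho_1,\dots,\rho_k\in[1/n,1]$, set*
$$\mathcal R=\inf_{\hat\theta}\ \max_{j}\ \frac1{\rho_j}\sup_{S\in\mathcal S(\Omega_j,M)}\mathbb E\big(\hat\theta-S(x)\big)^2,$$
$$\Lambda=\max_{i,j}\ \frac1{\rho_i\vee\rho_j}\left(\frac{1+|\log(\rho_i/\rho_j)|}{n}\right)^{\omega(\Omega_i\cap\Omega_j)}.$$
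*There are positive constants $c$, $C$, $n_0$, independent of $n$ and of the $\rho_j$, such that $\mathcal R\le C\Lambda$ for $n\ge n_0$. If (A2) also holds, then $\mathcal R\ge c\Lambda$ for $n\ge n_0$.*

The case $k=1$ gives the rate for a known domain.

**Corollary 1.** *Under (A1) and (A2), if $\Omega$ is regular and $M>1$, the minimax quadratic risk at $x$ over $\mathcal S(\Omega,M)$ has exact order $n^{-\omega(\Omega)}$.*

For nested sets $\Omega_1\subset\Omega_2$ with harmonic measures $\omega_1<\omega_2$, adaptation costs only a logarithm. Theorem 2 shows that $(\log n/n)^{\omega_1}$ and $n^{-\omega_2}$ can be reached together, and under (A2) that the first rate cannot be improved while keeping the second. For sets that are not nested, the cost can be polynomial.

**Corollary 2.** *Assume (A1) and (A2), and let $M>1$, $\omega_0\in(0,1)$ and $\eta>0$. There are regular sets $\Omega_1,\Omega_2$ containing $I$, with $\omega(\Omega_1),\omega(\Omega_2)\ge\omega_0$, such that for some $c>0$ and all large $n$,*
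$$\inf_{\hat\theta}\ \sup_{S\in\mathcal S(\Omega_1,M)\cup\mathcal S(\Omega_2,M)}\mathbb E\big(\hat\theta-S(x)\big)^2\ge c\,n^{-(2\omega_0-1)_+-\eta}.$$

This is the sense in which Theorem 1 is optimal. It is a minimax statement about guarantees expressed through $\omega$. It does not exclude faster rates for a particular $S$ or a particular family of domains.

## 4. Two examples

**A hole.** Take Model 1 and scenario 4 of Bouaziz et al. (2019): $X_1$ is standard log-normal and $E=[0,1]\cup[2,4]$. Since $S$ is not analytic at $0$, we have $\rho(S)=0$. By Proposition 1, the Laguerre estimator is unbounded in probability at every point of $(1,2)$, with at most one exception.

However, $S$ is analytic and bounded on $\Omega=\mathbb C\setminus(-\infty,0]$. Let $x=3/2$, and let $\sigma$ be the hitting time of $\mathbb R\setminus(1,2)$. By conformal invariance, $1/(2Z_\sigma-3)$ follows the arcsine law on $[-1,1]$. Hence
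$$\omega(\Omega)\ge\mathbb P(0<Z_\sigma\le4)=1-\tfrac1\pi\big(\arcsin\tfrac13+\arcsin\tfrac15\big)>0.827,$$
and the quotient estimator has risk $O(n^{-0.65})$ at the centre of the hole.

**Beyond the follow-up.** Let $E=[0,1]$ and $x>1$. Every mixture of exponential laws belongs to $\mathcal S(\Omega,1)$, where $\Omega$ is the right half-plane. The map $z\mapsto\sqrt{z^2-1}$ gives $\omega(\Omega)=\frac2\pi\arcsin(1/x)$. Without being told anything about the model, the quotient estimator therefore converges at a polynomial rate for every $x<\sqrt2$.

## 5. Proofs

### 5.1. Preliminaries

The constants $c,C$ may change from line to line, and $n$ is large. Write $d(z)=\operatorname{dist}(z,E)$ and $\|h\|_E=\sup_E|h|$, and let $\nu$ be the law of $Z_\tau$. We use four standard facts; for the potential theory see Ransford (1995) and Garnett and Marshall (2005).

**(F1)** For $P\in\mathcal P_k$, $|P(z)|\le e^{kg(z)}\|P\|_E$ (Bernstein–Walsh). By comparison with single intervals, $g\le C\sqrt d$, and $g(z)\ge c|\operatorname{Im}z|$ when $|\operatorname{Im}z|\le1$.

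**(F2)** For $r\le1$, Brownian motion started at $z$ leaves the disc $D(z,r)$ before hitting $E$ with probability at most $C\sqrt{d(z)/r}$ (Beurling). On each interval of $E$, $\nu$ is at most a constant times the arcsine law, so its density is in $L^{4/3}$.

**(F3)** If $\varphi\le0$ is subharmonic on an open set $V\ni x$ and $\sigma$ is a finite stopping time, then
$$\varphi(x)\le\mathbb E\big[\varphi(Z_\sigma)\,\mathbb 1\{Z_{[0,\sigma]}\subset V\}\big].$$
This is optional stopping along an exhaustion of $V$.

**(F4)** For an interval $J\subset E$ and $h\in\mathcal P_k\cup e^{-t}\mathcal P_k$, Nikolskii's inequality and (A1) give $\sup_Jh^2\le C(k+1)^2|J|^{-1}\int_Jh^2d\mu$.

Let $\xi_l=Y_l-S(T_l)$. Given the inspection times, Hoeffding's inequality applied to the $n$ subjects gives, for any vector $v$ depending only on these times,
$$\mathbb P(|\langle\xi,v\rangle_n|>s)\le2\exp(-2ns^2/\|v\|_n^2).\tag{4}$$

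**Lemma 1.** *There is an event $\mathcal G_n$, depending only on the inspection times and of probability at least $1-4n^{-2}$, on which*
$$\Big|\int_Jh^2d\mu_n-\int_Jh^2d\mu\Big|\le n^{-1/5}\int_Jh^2d\mu$$
*for all $h\in\mathcal P_{2N}\cup e^{-t}\mathcal P_{2N}$ and all intervals $J\subset E$ with $|J|\ge n^{-1/4}/2$.*

*Proof.* Let $\mathcal G_n$ be the event that $|\mu_n-\mu|\le2\sqrt{\log n/n}$ on every interval. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the $L_i$ and to the $U_i$, gives its probability. Each set $\{h^2>y\}\cap J$ is a union of at most $4N+1$ intervals. Integrating in $y$ and using (F4), the relative error is at most $CN^3n^{1/4}\sqrt{\log n/n}=o(n^{-1/5})$. □

### 5.2. Proof of Proposition 1

Let $\psi_k=e^{-t}\pi_k$, with $\deg\pi_k=k$, be orthonormal in $L^2(\mu)$. Put $a_k=\int S\psi_k\,d\mu$ and $S_m=\sum_{k<m}a_k\psi_k$. By (F1) and (F4),
$$|\pi_k(z)|\le C(k+1)e^{kg(z)}.\tag{5}$$

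*The largest admissible dimension.* Define $\beta_m$ as $\widehat\beta_m$, with $\mu$ in place of $\mu_n$. Both sequences are nondecreasing. Both are at least $ce^{cm}$, as one sees by taking for $h$ the product of $e^{-t}$ and a Chebyshev polynomial of $I$. So the constraint in (2) reads $m\le\bar m$, with $\bar m\le C\log n$.

On $\mathcal G_n$, $\widehat\beta_m/\beta_m=1+O(n^{-1/5})$ for $m\le2N$. In particular $\bar m\to\infty$ in probability. The numbers $c_m=m(\beta_m^2\vee1)$ satisfy $c_{m+1}\ge(1+1/m)c_m$. Let $n_k$ be the first $n\ge3$ with $\mathfrak cn/\log n\ge(1+\frac1{2k})c_k$. Since $n_k\ge ce^{ck}$, we get $\bar m=k$ on $\mathcal G_{n_k}$ for all large $k$.

*The estimator is close to a partial sum.* By (2) and Pythagoras' theorem, $\|\widehat S_{\hat m}-\widehat S_{\bar m}\|_n^2\le\kappa\bar m/n$. On $\mathcal G_n$, for $m\le C\log n$,
$$\|\widehat S_m-S_m\|_n^2\le2\sum_{k<m}\langle Y-S_m,\psi_k\rangle_n^2.$$
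Each scalar product is centred, with variance at most $(1+\|S_m\|_E)^2/n\le Cm^2/n$. Summing over $m$, we obtain $\|\widehat S_{\hat m}-S_{\bar m}\|_n^2=O_{\mathbb P}(\log^4n/n)$.

The Laguerre functions are bounded by $\sqrt2$. So every $h\in\Sigma_{\bar m}$ satisfies $h(x)^2\le4\bar m\widehat\beta_{\bar m}\|h\|_n^2\le C\sqrt n\,\|h\|_n^2$. Therefore
$$\widehat S_{\hat m}(x)-S_{\bar m}(x)\to0\quad\text{in probability.}\tag{6}$$

*Part (i).* By the Bernstein–Walsh theorem, $e^zF(z)$ is approximated on $E$ by polynomials of degree less than $k$ with error $O(e^{-k\rho'})$, for every $\rho'<\rho$. Hence $a_k=O(e^{-k\rho'})$, and by (5) the series $\sum a_k\psi_k$ converges locally uniformly on $\{g<\rho\}$. Its sum equals $F$ on $E$. It equals $F$ everywhere, because each component of $\{g<\rho\}$ contains an interval of $E$. Now use (6).

*Part (ii).* Suppose that $x\ne x'$ are two such points in the same component. By (6) along the sequence $n_k$, the partial sums $S_k(x)$ and $S_k(x')$ are bounded. So are $a_k\pi_k(x)$ and $a_k\pi_k(x')$.

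The zeros of $\pi_k$ are simple and lie in the convex hull of $E$, with at most one in each gap. Let $G$ be the Green function of the complement of $E$ in the Riemann sphere. The function
$$u_k=\log|\pi_k|-kg+\sum_{y\notin E,\ \pi_k(y)=0}G(\cdot,y)$$
is harmonic on this complement, and is at most $\log\|\pi_k\|_E=O(\log k)$. The Chebyshev constant of $E$ equals its capacity, so the leading coefficient of $\pi_k$ is at least $\operatorname{cap}(E)^{-k}e^{-o(k)}$ in absolute value. This means that $u_k(\infty)\ge-o(k)$. By Harnack's inequality, the same bound holds at $x$ and $x'$.

For each $k$, one of $x,x'$ is at distance at least $c$ from all zeros of $\pi_k$, and at that point the sum of Green functions is $O(1)$. With $\rho=g(x)\wedge g(x')$, we obtain $|a_k|\le e^{-k\rho+o(k)}$. By (5), $\sum a_k\psi_k$ is holomorphic on $\{g<\rho\}$, which contradicts $\rho>\rho(S)$. □

### 5.3. Proof of Theorem 1

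Put $\varepsilon=n^{-1/2}$ and $\omega_n=\omega_n(\Omega)$. The main step is to find one good pair $(p,q)$.

**Lemma 2.** *There is a constant $C_1$, depending only on $E$, $I$ and $x$, with the following property for large $n$, uniformly in $\Omega$ and $M$. For every $S\in\mathcal S(\Omega,M)$ and every finite set $\mathcal T\subset E$, there are $p,q\in\mathcal P_N$ with $q(x)=1$, $p(x)=S(x)$ and*
$$\max_{\mathcal T}|qS-p|\le D,\qquad \varepsilon\max_{\mathcal T}|q|\le D,\qquad\text{where } D=C_1MN^2e^{-Ng(x)}\varepsilon^{\omega_n}.$$

Apply the lemma to the set of inspection times, and work on $\mathcal G_n$. Let $\zeta=\|\Pi_{4N}\xi\|_n$. For $h\in\mathcal P_{3N}$,
$$|\langle q\xi,h\rangle_n|=|\langle\xi,qh\rangle_n|\le\zeta\,(D/\varepsilon)\,\|h\|_n.$$
Hence $\|\Pi_{3N}(q\xi)\|_n\le\zeta D/\varepsilon$, and
$$\Gamma_n(\hat p,\hat q)\le\Gamma_n(p,q)\le\Delta^2,\qquad \Delta=D(2+\zeta/\varepsilon).$$

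Consider $w=\hat pq-p\hat q\in\mathcal P_{2N}$, which satisfies $w(x)=\hat p(x)-S(x)$. At the inspection times, $w=\hat q(qY-p)-q(\hat qY-\hat p)$. Since $w\hat q$ and $wq$ belong to $\mathcal P_{3N}$,
$$\|w\|_n^2=\langle w\hat q,\Pi_{3N}(qY)-p\rangle_n-\langle wq,\Pi_{3N}(\hat qY)-\hat p\rangle_n\le2\|w\|_E\,\Delta^2/\varepsilon.$$
By Lemma 1 and (F4), $\|w\|_E^2\le CN^2\|w\|_n^2$. Thus $\|w\|_E\le CN^2\Delta^2/\varepsilon$, and (F1) gives
$$|\hat p(x)-S(x)|\le e^{2Ng(x)}\|w\|_E\le CM^2N^6(2+\zeta/\varepsilon)^2\,\varepsilon^{2\omega_n-1}.$$

Expanding $\zeta^2$ on an orthonormal basis and using (4), we get $\mathbb E(\zeta/\varepsilon)^4\le CN^2$. The risk on $\mathcal G_n$ is therefore at most $CM^4N^{14}n^{1-2\omega_n}$. Outside $\mathcal G_n$ the loss is at most $1$, which contributes $4n^{-2}$. □

**Proof of Lemma 2.** We argue by duality. If there is no such pair, then
$$D|q(x)|\le\max\big(\max_{\mathcal T}|qS-p|,\ \varepsilon\max_{\mathcal T}|q|\big)$$
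on the linear space of pairs with $p(x)=S(x)q(x)$. By the Hahn–Banach theorem, there are signed measures $\alpha,\beta$ on $\mathcal T$, of total variation $\|\alpha\|+\|\beta\|\le1$, such that on this space
$$Dq(x)=\int(qS-p)\,d\beta+\varepsilon\int q\,d\alpha.\tag{7}$$
For a signed measure $\gamma$ on $\mathcal T$, set
$$K_\gamma(z)=\int\frac{x-t}{z-t}\,d\gamma(t),\qquad\text{so that}\qquad |K_\gamma(z)|\le C\|\gamma\|/d(z).$$
Let $\beta'=S\beta+\varepsilon\alpha$, and define $W=K_{\beta'}-FK_\beta$, which is holomorphic on $\Omega\setminus E$. Taking $(p,q)=(S(x),1)$ in (7) shows that $W(x)=D$. We bound $W(x)$ in three steps.

*Step 1: a bound on all of $\Omega\setminus E$.* Apply (7) to the pairs $((x-t)P,0)$ and $(0,(x-t)P)$, with $P\in\mathcal P_{N-1}$. The measures $(x-t)\beta$ and $(x-t)\beta'$ annihilate $\mathcal P_{N-1}$, so $K_\beta$ and $K_{\beta'}$ are $O(|z|^{-N-1})$ at infinity. For $\gamma=\beta,\beta'$, the function $\log|K_\gamma|+Ng$ is then subharmonic outside $E$ and tends to $-\infty$ at infinity. By (F1), $Ng\le C$ where $d\le N^{-2}$. The maximum principle on $\{d>N^{-2}\}$ yields
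$$|W(z)|\le CM\big(N^2+1/d(z)\big)e^{-Ng(z)},\qquad z\in\Omega\setminus E.\tag{8}$$

*Step 2: a better bound near $E$.* The function
$$H(z)=W(z)-\varepsilon K_\alpha(z)=\int(x-t)\,\frac{S(t)-F(z)}{z-t}\,d\beta(t)$$
is holomorphic on the whole of $\Omega$, because $S=F$ on $\mathcal T\cap\Omega$. Let $r=1/\log n$, and let $z_0$ satisfy $d(z_0)=N^{-2}$ and $\operatorname{dist}(z_0,\Omega^c)>r/2$. On the circle $|z-z_0|=r/2$, write $y=|\operatorname{Im}z|$. By (8) and (F1), $|H(z)|\le CM(N^2+1/y)(e^{-cNy}+\varepsilon)$. Hence
$$\log|H(z)|\le\log(CMN^2\varepsilon)+\log\Big(1+\frac1{N^2y}\Big)+\Big(\log\frac1\varepsilon-cNy\Big)_+.$$

Since $|\operatorname{Im}z_0|\le r/4$, the proportion of the circle on which $y\le s$ is at most $Cs/r$. As $N^2r\ge1$, the second term has mean at most $C$. The third has mean at most $C\log^2(1/\varepsilon)/(Nr)\le C$. The sub-mean value inequality gives $|H(z_0)|\le CMN^2\varepsilon$. Adding $\varepsilon K_\alpha$, we obtain
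$$|W(z_0)|e^{Ng(z_0)}\le CMN^2\varepsilon.\tag{9}$$

*Step 3: propagation to $x$.* For a suitable constant $C_0$, consider
$$\varphi=\log|W|+Ng-\log(C_0MN^2)\quad\text{on}\quad V=\Omega\cap\{d>N^{-2}/2\}.$$
It is subharmonic, it is nonpositive by (8), and it is at most $\log\varepsilon$ at the points $z_0$ of Step 2 by (9). Let $\sigma$ be the first time at which $d(Z_\sigma)=N^{-2}$. By (F2) and the strong Markov property,
$$\mathbb P\big(Z_{[0,\sigma]}\subset\Omega,\ \operatorname{dist}(Z_\sigma,\Omega^c)>r/2\big)\ge\omega_n-\mathbb P(|Z_\tau-Z_\sigma|\ge r/2)\ge\omega_n-\frac{C}{N\sqrt r}.$$
As $\log(1/\varepsilon)\le N\sqrt r$, (F3) gives $\varphi(x)\le\omega_n\log\varepsilon+C$. In other words,
$$D\le CMN^2e^{-Ng(x)}\varepsilon^{\omega_n},$$
with $C$ independent of $C_1$. Choosing $C_1>C$ gives a contradiction. □

### 5.4. Proof of Theorem 2

Constants may now depend on the sets $\Omega_j$, on $M$ and on the constants of (A2). We use Łojasiewicz's inequality (Bochnak et al., 1998) in the following form.

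**(F5)** Let $\phi\ge0$ be continuous and semialgebraic on a compact semialgebraic subset of $\mathbb C$, with finitely many zeros. Then $|P|\le\phi$ on that set, for some polynomial $P$ that vanishes only at these zeros. If the zeros are real, $P$ can be taken real.

The two bounds rest on the next two lemmas. A function on $\Omega$ is given the value $0$ at inspection times outside $\Omega$.

**Lemma 3.** *Let $\Omega$ be regular and $\omega=\omega(\Omega)$. On $\mathcal G_n$, for all $\epsilon\ge1/n$ and all bounded holomorphic $F$ on $\Omega$ that are real on $I\cap\Omega$,*
$$|F(x)|\le C\epsilon^\omega\Big(\sup_\Omega|F|+\|F\|_n/\epsilon\Big).$$

**Lemma 4.** *Let $\Omega_1,\Omega_2$ be regular and $\omega=\omega(\Omega_1\cap\Omega_2)$. For all small $\epsilon>0$ there are holomorphic functions $h_j$ on $\Omega_j$, $j=1,2$, bounded by $C$, whose restrictions to $I\cap\Omega_j$ extend to real $C$-Lipschitz functions on $I$, and such that*
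$$\|h_1-h_2\|_{L^2(E)}\le C\epsilon,\qquad|h_1(x)-h_2(x)|\ge c\,\epsilon^\omega.$$

Write $\lambda_{ij}=1+|\log(\rho_i/\rho_j)|\le1+\log n$ and $\omega_{ij}=\omega(\Omega_i\cap\Omega_j)$.

**Upper bound.** Multiplying all the $\rho_j$ by $\Lambda$ does not change the $\lambda_{ij}$. So we may assume that $(\lambda_{ij}/n)^{\omega_{ij}}\le\rho_i\vee\rho_j$ for all $i,j$, and look for an estimator with risk at most $C\rho_j$ on the $j$-th class. Taking $i=j$ shows that we still have $\rho_j\ge1/n$.

Apply Lemma 3 to $\Omega_i\cap\Omega_j$ with $\epsilon^2=\lambda_{ij}/n$. A linear form dominated by a sum of two seminorms is a sum of two forms, each dominated by one of them. So on $\mathcal G_n$ there is a vector $v^{ij}=v^{ji}$, vanishing at the inspection times outside $\Omega_i\cap\Omega_j$, such that
$$\|v^{ij}\|_n\le C\epsilon^{\omega_{ij}-1},\qquad|F(x)-\langle v^{ij},F\rangle_n|\le C\epsilon^{\omega_{ij}}\sup|F|$$
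for all $F$ as in the lemma. Take the vector of smallest norm with these properties. If one of these vectors does not exist, we return $0$, at a cost of at most $4n^{-2}$ in the risk.

Put $\hat\theta_{ij}=\langle v^{ij},Y\rangle_n$, and let $S\in\mathcal S(\Omega_j,M)$. By (4), there is a constant $a$ such that, given the inspection times, for all $i$ and all $s>0$,
$$\mathbb P\Big(|\hat\theta_{ij}-S(x)|>a(1+s)\sqrt{\rho_i\vee\rho_j}\Big)\le2e^{-2\lambda_{ij}s^2}.\tag{10}$$
The estimator is $\hat\theta_{\hat\imath\hat\imath}$, where $\hat\imath$ minimizes
$$B_i=\sqrt{\rho_i}+\max_l\big(|\hat\theta_{ii}-\hat\theta_{il}|-2a\sqrt{\rho_l}\big)_+.$$

For all $i,l$ we have $|\hat\theta_{ii}-\hat\theta_{il}|\le B_i+2aB_l$. Passing through $\hat\theta_{\hat\imath j}$, we get
$$|\hat\theta_{\hat\imath\hat\imath}-\hat\theta_{jj}|\le(2+4a)B_j.$$
By (10), $\mathbb E(\hat\theta_{jl}-S(x))^2\le C\rho_j$ when $\rho_l\le\rho_j$. When $\rho_l>\rho_j$, integrating (10) over $s\ge1$ gives
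$$\mathbb E\big(|\hat\theta_{jl}-S(x)|-2a\sqrt{\rho_l}\big)_+^2\le C\rho_le^{-\lambda_{jl}}\le C\rho_j.$$
Hence $\mathbb EB_j^2\le C\rho_j$, and the upper bound follows.

**Lower bound.** Relabel the pair that realizes $\Lambda$ as $(1,2)$, with $\rho_1\le\rho_2$; the two sets may be equal. With $h_j$ from Lemma 4, set
$$S_j(t)=1-c_0t+c_1t\,h_j(t),\qquad t\in I.$$
Choose first $c_0$ and then $c_1$ small, independently of $\epsilon$. Then $S_j\ge1/2$ on $I$, its slope is at most $-c_0/2$, and its continuation is bounded by $M$ on $\Omega_j$. After extension beyond $b$, we have $S_j\in\mathcal S(\Omega_j,M)$.

Given $(L_1,U_1)$, the three values of $\delta_1$ have probabilities at least $c_0L_1/2$, $c_0\eta_0/2$ and $1/2$. By (A2), the chi-square divergence for one subject is thus at most
$$C\int(h_1-h_2)^2d\mu\le C_2\epsilon^2.$$
Take $\epsilon^2=\lambda_{12}/(C_2n)$. The likelihood ratio of $S_2$ to $S_1$ for the whole sample has second moment at most $e^{\lambda_{12}}=e\rho_2/\rho_1$ under $S_1$.

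Suppose that $\hat\theta$ has risk at most $R\rho_j$ on the $j$-th class. By the Cauchy–Schwarz inequality,
$$c\,\epsilon^{\omega_{12}}\le|S_1(x)-S_2(x)|\le\mathbb E_2|\hat\theta-S_2(x)|+\mathbb E_2|\hat\theta-S_1(x)|\le(1+\sqrt e)\sqrt{R\rho_2}.$$
Therefore $R\ge c\Lambda$. □

**Proof of Lemma 3.** By homogeneity we may assume $\sup|F|=1$. Put $s=\|F\|_n+1/n$ and $\ell=n^{-1/4}$. Partition $E$ into intervals of length between $\ell/2$ and $\ell$. Let $E'$ be the union of those for which the disc of radius $\ell$ around the midpoint lies in $\Omega$.

On each interval of $E'$, the Taylor polynomial of degree $\lceil\log_2n\rceil$ approximates $F$ within $1/n$. Lemma 1 and (A1) then give $\|F\|_{L^2(E')}\le Cs$.

On $E\setminus E'$ we have $\operatorname{dist}(\cdot,\Omega^c)\le2\ell$, so this set has length $O(n^{-c})$ by (F5). By (F2), the event $\mathcal A=\{Z_{[0,\tau]}\subset\Omega,\ Z_\tau\in E'\}$ has probability $\omega'\in[\omega-Cn^{-c},\omega]$. Using (F3), the inequality $\log y\le\log s+2\sqrt{y/s}$, and Hölder's inequality with (F2),
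$$\log|F(x)|\le\mathbb E\big[\log|F(Z_\tau)|\,\mathbb 1_{\mathcal A}\big]\le\omega'\log s+2s^{-1/2}\int_{E'}|F|^{1/2}d\nu\le\omega'\log s+C.$$
Since $s\ge1/n$, we get $|F(x)|\le Cs^\omega$. Finally, $s^\omega\le\epsilon^\omega(1+s/\epsilon)\le\epsilon^\omega(2+\|F\|_n/\epsilon)$. □

**Proof of Lemma 4.** Let $\Omega=\Omega_1\cap\Omega_2$, and let $u(z)$ be the harmonic measure of $E$ in $\Omega$ seen from $z$. It is harmonic on $\Omega\setminus E$, it tends to $1$ on $E\cap\Omega$, and $u(x)=\omega<1$.

*Step 1: a function of modulus about $\epsilon^u$.* The component $V$ of $\Omega\setminus E$ containing $x$ is semialgebraic, hence finitely connected. By the logarithmic conjugation theorem (Axler, 1986),
$$u=\operatorname{Re}f+\sum_lb_l\log|z-z_l|\quad\text{on }V,$$
where $f$ is holomorphic, the sum is finite, the $b_l$ are real and $z_l\notin V$. Define
$$\Phi=e^{f\log\epsilon}\prod_l(z-z_l)^{\lceil b_l\log\epsilon\rceil}\quad\text{on }V,$$
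and $\Phi=0$ on the other components. On $V$, the ratio $|\Phi|/\epsilon^u$ is a product of powers of the $|z-z_l|$ with exponents in $[0,1)$. Hence $|\Phi|\le C\epsilon^u$ and $|\Phi(x)|\ge c\epsilon^\omega$.

*Step 2: removal of the jump on $E$.* Almost everywhere on $E$, $\Phi$ has limits $\Phi_\pm$ from above and below, and $|\Phi_\pm|\le C\epsilon$. Put
$$\mathcal C(z)=\frac1{2\pi i}\int_E\frac{\Phi_+(t)-\Phi_-(t)}{t-z}\,dt,\qquad h=\Phi-\mathcal C.$$
By Plemelj's formulas, $\mathcal C$ has boundary values in $L^2(\mathbb R)$, of norm at most $C\epsilon$ and with the same jump as $\Phi$. By Morera's theorem, $h$ extends holomorphically to $\Omega$. Moreover, for small $\epsilon$,
$$\|h\|_{L^2(E)}\le C\epsilon,\qquad|h(x)|\ge c\epsilon^\omega-C\epsilon\ge c'\epsilon^\omega.\tag{11}$$
These two estimates survive multiplication of $h$ by a fixed polynomial that does not vanish at $x$.

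The Cauchy–Schwarz inequality gives $|h(z)|\le Cd(z)^{-1/2}\le C|\operatorname{Im}z|^{-1/2}$. Averaging over the largest disc of $\Omega$ centred at $z$ gives $|h(z)|\le C\operatorname{dist}(z,\Omega^c)^{-1/2}$. The function $d+\operatorname{dist}(\cdot,\Omega^c)$ vanishes only on the finite set $E\setminus\Omega$. By (F5), after multiplication by a fixed polynomial, we may assume $|h|\le C$ on $\Omega$.

*Step 3: separation of the singularities.* If $\Omega_1\subset\Omega_2$, take $h_1=h$ and $h_2=0$. If $\Omega_2\subset\Omega_1$, take $h_1=0$ and $h_2=-h$. Otherwise, let $d_1$ and $d_2$ be the distances to $\Omega_1\setminus\Omega_2$ and to $\Omega_2\setminus\Omega_1$. Their sum is positive on $\Omega_1\cup\Omega_2$.

This sum has finitely many zeros in $\overline\Omega$. To see it, triangulate a large disc compatibly with $\Omega_1$ and $\Omega_2$. A zero lies outside $\Omega_1\cup\Omega_2$ and is adherent to the three disjoint sets $\Omega_1\setminus\Omega_2$, $\Omega_2\setminus\Omega_1$ and $\Omega$. Since an edge borders at most two faces, the zero must be a vertex. By (F5), we may thus assume $|h|\le C(d_1+d_2)$ on $\Omega$.

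Let $\chi$ be the truncation to $[0,1]$ of $3d_1/(d_1+d_2)-1$. On $\Omega_1\cup\Omega_2$ it is locally Lipschitz, with $|\nabla\chi|\le C/(d_1+d_2)$. It equals $0$ near $\Omega_1\setminus\Omega_2$ and $1$ near $\Omega_2\setminus\Omega_1$. The function $h\,\bar\partial\chi\,\mathbb 1_\Omega$ is bounded and has bounded support. Its convolution $v$ with $1/(\pi z)$ is therefore bounded, and solves $\bar\partial v=h\,\bar\partial\chi\,\mathbb 1_\Omega$. Set
$$h_1=\chi h-v\ \text{ on }\Omega_1,\qquad h_2=(\chi-1)h-v\ \text{ on }\Omega_2,$$
where the products are extended by zero outside $\Omega$. These functions are holomorphic and bounded by $C$, and $h_1-h_2=h$ on $\Omega$.

*Step 4: real Lipschitz functions.* Multiply by a constant of modulus one so that $h(x)>0$, and replace $h_j(z)$ by $\frac12\big(h_j(z)+\overline{h_j(\bar z)}\big)$. This preserves (11) for $h_1-h_2$. By Cauchy's estimate, $|h_j'|\le C/\operatorname{dist}(\cdot,\Omega^c)$ on $I\cap\Omega$. Multiply both functions by a real polynomial given by (F5) for this distance on $I$. The products have bounded derivatives on $I\cap\Omega$ and tend to $0$ at the finitely many other points of $I$, so they are Lipschitz. □

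### 5.5. Proof of Corollary 2

Choose $s<\min(1-\omega_0,1/2)$ such that $1-2s<(2\omega_0-1)_++\eta$. As $\nu$ has no atom, there are disjoint compact sets $E_1,E_2\subset E$, each a finite union of intervals, with $\nu(E_1)=\nu(E_2)=s$. For small $y>0$, the sets
$$\Omega_j=\{|z|<1/y\}\setminus\big((E_j+iy)\cup(E_j-iy)\big),\qquad j=1,2,$$
are regular and contain $I$.

If $Z_\tau\notin E_j$, the compact path $Z_{[0,\tau]}$ is at positive distance from $E_j$, so it lies in $\Omega_j$ for small $y$. If $Z_\tau$ is interior to $E_j$ in $\mathbb R$, then for small $y$ the path crosses $E_j+iy$ or $E_j-iy$ shortly before time $\tau$. By dominated convergence, as $y\to0$,
$$\omega(\Omega_j)\to1-s>\omega_0,\qquad\omega(\Omega_1\cap\Omega_2)\to1-2s.$$
Fix $y$ small enough, and apply the lower bound of Theorem 2 with $\rho_1=\rho_2=1$. □
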